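# Learning from Coarse Feature Vectors at the Rate-Distortion Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Storing feature values with $b$ bits shortens data loading, but it moves the minimizer of the training loss. Takamatsu and Guestrin (2014) bounded the resulting excess loss by $O(2^{-b})$, whatever the number $n$ of examples. By adding a few refinement bits to their scheme and using them in training, we obtain $O(4^{-b}/n)$ under weaker assumptions. We prove that this order is optimal among all compression schemes and determine its dependence on the confidence level. For losses with a smooth gradient we also find the exact asymptotic constant, and attain it by minimizing one convex objective.

**Keywords:** large scale learning, data compression, minimax error bounds

## 1. Introduction

A large training set is usually written to disk once and read many times, for different models and hyperparameters. It therefore pays to compress it before the loss function is known. The price is the *compression-induced error*: the excess loss, on the original data, of the parameter learned from the compressed file.

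Takamatsu and Guestrin (2014) proposed Scaled Rounding, which rounds each vector to $2^b$ equally spaced levels between zero and its largest entry. Suppose that each vector has at most $d$ non-zero values, all in $[0,R]$, and that the loss is $c$-strongly convex with an $L$-Lipschitz gradient. Their main theorem bounds the error by

$$\frac{\theta L^2R\sqrt d\,\beta}{2(2^b-1)},$$

where $\theta>1/c$ and $\beta$ bounds the distance of the stochastic gradient iterates from the optimum. A standard perturbation argument, recalled in Section 4, improves this to the order of

$$\Phi=\frac{L^2R^2d}{c\,4^b}.$$

Neither bound improves as the data set grows. We ask how small the error can be when both the file format and the learner may be chosen freely. Our results are the following.

- We introduce Layered Rounding, which appends refinement bits for randomly chosen vectors to a rounded data set. (See Section 3)
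- With two extra bits per value on average, the error is $O(\Phi\ln(e/\delta)/n)$ with probability $1-\delta$. No smoothness in the parameter is needed. (See Section 4.1)
- For losses with a smooth gradient, the least worst-case expected error of any $b$-bit scheme is $(1+o(1))\,\Phi/(4\pi e\,n)$ as $n,b\to\infty$ at any relative speed. (See Sections 4.2 and 4.3)
- For general losses, the optimal error at confidence $1-\delta$ has order $\Phi\min\{1,\ln(1/\delta)/n\}$ for all $n$, $d$ and $b$. Every method that only replaces the vectors and minimizes the loss remains at order $\Phi$. (See Section 4.3)

## 2. Related Work

The closest work on general losses is that of Hanna et al. (2021), who also assume that the gradient is Lipschitz in the data. Their quantized samples leave a bias, which they remove by having the sender evaluate a gradient at the current model. A stored file cannot do this. ZipML (Zhang et al. (2017)) removes the bias for least squares with two independent roundings, and treats other linear models by polynomial approximation. For linear regression, Chen et al. (2022) and Hill and Slawski (2026) build consistent estimators from dithered covariates, and Zhang et al. (2025) quantify the approximation error caused by quantized data. These works bound a statistical or optimization error. We isolate the error due to compression and compare it with that of every encoder, including encoders that process the whole data set jointly.

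Our estimators use the randomized telescoping sum of McLeish (2011) and Rhee and Glynn (2015), a form of multilevel Monte Carlo. Levels of bit precision appear in Giles et al. (2019) for quadrature. They also appear in Zukerman et al. (2025) for gradient compression, with the same geometric distribution of levels. The symmetric differences in Section 4.2 follow the antithetic idea of Giles and Szpruch (2014). Dithered lattice quantization is classical (Zamir and Feder (1996)).

Correcting a cheap objective with a few accurate samples is also the idea of prediction-powered inference (Angelopoulos et al. (2023)). Woodworth et al. (2023) take proximal steps on such an objective when its difference from the target is smooth. To avoid that condition, Section 4.1 uses an implicit version of the optimistic step of Rakhlin and Sridharan (2013). The averaging weights are those of Lacoste-Julien et al. (2012), for which Harvey et al. (2019) proved high-probability bounds. Our lower bounds draw on Shannon's entropy bound, the random-sign method of Bakhvalov (1959), and multilevel codes (Imai and Hirakawa (1977)).

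## 3. Layered Rounding for Feature Vector Compression

Let $x_1,\dots,x_n\in[0,R]^p$, and let $S_i$ be the set of non-zero coordinates of $x_i$, with $|S_i|\le d\le p$. The sets $S_i$ and the real labels $y_i$ are stored separately, and we count only the bits spent on values. The encoder and the learner share a source of randomness, called the *seed*, which is independent of the data and the loss.

The scheme starts from a *base layer*: vectors $\hat x_i$ supported on $S_i$ with $|\hat x_{ij}-x_{ij}|\le B$. Scaled Rounding gives one with $B=R/(2(2^b-1))$. We write $a=B\sqrt d$.

**Algorithm 1: Layered Rounding**

*Input:* the data, a base layer, and a number of records $T\ge1$.

*Compression*

1. Store the base layer.
2. For $t=1,\dots,T$, use the seed to draw $I_t$ uniformly from $\{1,\dots,n\}$ and $K_t$ with $P(K_t=k)=2^{-k}$, $k\ge1$. All draws are independent of each other and of the base layer.
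3. For $i=I_t$ and $j\in S_i$, set $v_{ij}^0=\hat x_{ij}$ and $v_{ij}^k=v_{ij}^{k-1}\pm B2^{-k}$, with the plus sign exactly when $x_{ij}\ge v_{ij}^{k-1}$. Store the signs for $k\le K_t$ as record $t$.

*Decompression*

Rebuild $v_i^k$ from the signs, and clip its entries to $[0,R]$ to obtain $x_i^k$.

By induction, $|v_{ij}^k-x_{ij}|\le B2^{-k}$. Clipping does not increase distances, so

$$\|x_i^k-x_i\|\le a2^{-k},\qquad \|x_i^k-x_i^{k-1}\|\le a2^{-k}.\tag{1}$$

The records occupy at most $d\sum_tK_t$ bits, and this quantity has mean $2dT$. Since $E(3/2)^{K_t}=3$, Markov's inequality gives

$$P\Big(\sum_tK_t>12T\Big)\le\big(3\,(2/3)^{12}\big)^T\le e^{-3T}.\tag{2}$$

## 4. Theoretical Analysis of Loss Minimization

Let $\mathcal W\subset\mathbb R^p$ be closed and convex, and put

$$F(w)=\frac1n\sum_if(w;x_i,y_i),\qquad \hat F(w)=\frac1n\sum_if(w;\hat x_i,y_i).$$

Their minimizers over $\mathcal W$ are $w^*$ and $\hat w$. The error of $w$ is $\mathcal E(w)=F(w)-F(w^*)$. The loss is differentiable in $w$, the symbol $\nabla$ refers to $w$, and norms are Euclidean.

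**Assumptions 1** *For all $w\in\mathcal W$, $x,x'\in[0,R]^p$ and labels $y$:*

1. *$f(\cdot\,;x,y)$ is $c$-strongly convex on $\mathcal W$;*
2. *$\|\nabla f(w;x',y)-\nabla f(w;x,y)\|\le L\|x'-x\|$.*

Takamatsu and Guestrin also require the gradient to be bounded and Lipschitz in $w$. Since $\|w-w^*\|^2\le2\mathcal E(w)/c$, each upper bound below also controls the parameter distance, which is the other half of their theorem.

We begin with the perturbation argument. Let $\tilde w$ minimize a differentiable function $\tilde F$ over $\mathcal W$. Put $N=\nabla\tilde F-\nabla F$ and $u=\tilde w-w^*$. Optimality gives $\langle\nabla\tilde F(\tilde w),u\rangle\le0$, so by strong convexity

$$\mathcal E(\tilde w)\le\langle\nabla F(\tilde w),u\rangle-\frac c2\|u\|^2\le\|N(\tilde w)\|\,\|u\|-\frac c2\|u\|^2.\tag{3}$$

For $\tilde F=\hat F$ we have $\|N\|\le G$, where $G=La$. Hence

$$\mathcal E(\hat w)\le\frac{G^2}{2c}.\tag{4}$$

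### 4.1. Compression-Induced Error Bound

In this subsection the base layer is fixed and lies in $[0,R]^p$, so $x_i^0=\hat x_i$. Record $t$, with $i=I_t$ and $k=K_t$, defines the correction

$$\xi_t(w)=2^k\big(\nabla f(w;x_i^k,y_i)-\nabla f(w;x_i^{k-1},y_i)\big).$$

**Lemma 2** *For each $w\in\mathcal W$, $\|\xi_t(w)\|\le G$ and $E\,\xi_t(w)=\nabla F(w)-\nabla\hat F(w)$.*

Under Assumptions 1 alone, adding these corrections to the objective can destroy convexity. We therefore apply them one at a time. Starting from $z_1=0$, let

$$w_t=\operatorname*{argmin}_{w\in\mathcal W}\Big\{\hat F(w)+\frac{c(t-1)}8\|w-z_t\|^2\Big\},\qquad z_{t+1}=w_t-\frac{4\,\xi_t(w_t)}{c(t+1)},\tag{5}$$

and return $\bar w=\frac2{T(T+1)}\sum_{t=1}^Tt\,w_t$. Write $u_t=w_t-w^*$.

**Lemma 3** *For every outcome of the records,*

$$\sum_{t=1}^Tt\Big(\langle\nabla\hat F(w_t)+\xi_t(w_t),u_t\rangle-\frac c4\|u_t\|^2\Big)\le\frac{2TG^2}c.$$

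Both lemmas are proved in the Appendix. They lead to our first main result.

**Theorem 4** *Under Assumptions 1, $E\,\mathcal E(\bar w)\le4G^2/(c(T+1))$. For each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathcal E(\bar w)\le\frac{4G^2\ln(e/\delta)}{c(T+1)}.$$

*In particular, with $b$-bit Scaled Rounding as the base layer and $T=n$, this bound is*

$$\mathcal E(\bar w)\le\frac{L^2R^2d\,\ln(e/\delta)}{c\,(2^b-1)^2\,(n+1)}.$$

**Proof** Let $D_t=\langle\nabla F(w_t)-\nabla\hat F(w_t)-\xi_t(w_t),u_t\rangle$. Strong convexity gives $\mathcal E(w_t)\le\langle\nabla F(w_t),u_t\rangle-\frac c2\|u_t\|^2$. By Lemma 3,

$$\sum_tt\,\mathcal E(w_t)\le\frac{2TG^2}c+Z,\qquad Z=\sum_tt\Big(D_t-\frac c4\|u_t\|^2\Big).$$

The earlier records determine $w_t$. Given them, Lemma 2 shows that $D_t$ has mean zero and lies in an interval of length $2G\|u_t\|$. With $\lambda=c/(2TG^2)$, Hoeffding's lemma bounds the conditional mean of $e^{\lambda tD_t}$ by

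$$\exp\big(\lambda^2t^2G^2\|u_t\|^2/2\big)\le\exp\big(\lambda tc\|u_t\|^2/4\big).$$

Thus $Ee^{\lambda Z}\le1$. It follows that $EZ\le0$, and that $Z\le\lambda^{-1}\ln(1/\delta)$ with probability at least $1-\delta$. Divide by $T(T+1)/2$ and use the convexity of $F$. ■

The encoder never uses the loss. By a union bound, one file serves any $Q$ losses chosen independently of the seed, with $\ln(eQ/\delta)$ in place of $\ln(e/\delta)$.

### 4.2. A Sharper Bound for Smooth Losses

Eq. (5) solves $T$ subproblems. With one more derivative, a single minimization and far fewer records suffice.

**Assumptions 5** *Assumptions 1 hold on $[-R,2R]^p$. On this cube, the Jacobian $J(w,x,y)$ of $\nabla f$ with respect to $x$ exists and is $\Lambda$-Lipschitz in $w$ and in $x$, in operator norm.*

Ridge regression and $\ell_2$-regularized logistic regression satisfy this when $\mathcal W$ and the labels are bounded.

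We now use a dithered base layer. Take a lattice in $\mathbb R^m$ with nearest-point map $\Pi$, and draw $U$ uniformly from its Voronoi cell using the seed. A vector $v\in[0,R]^m$ is stored as $\Pi(v+U)$ and decoded as $\Pi(v+U)-U$. The error is uniform on the Voronoi cell for every $v$, because $v+U$ is uniform modulo the lattice. We use lattices for which this error has uncorrelated coordinates.

Split the examples into blocks of at most $m$. For each block and each $j\le d$, quantize the $j$-th non-zero values of its examples together, with a fresh dither. Missing values are padded with zeros, and the corresponding outputs are discarded. The errors $\epsilon_i=\hat x_i-x_i$ have three properties:

- each $\epsilon_i$ has a symmetric law known to the learner;
- all the entries $\epsilon_{ij}$ are uncorrelated;
- different blocks are independent.

Assume $|\epsilon_{ij}|\le B\le R$, and let $\sigma$ satisfy $\sum_{i,j}E\epsilon_{ij}^2\le nd\sigma^2$. For example, the lattice $\Delta\mathbb Z$ with $\Delta=R/(2^b-1)$ uses $b$ bits per value and has $m=1$, $B=\Delta/2$ and $\sigma^2=\Delta^2/12$.

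The records now only have to remove the bias of dithering, which is of second order. For record $t$, with $i=I_t$ and $k=K_t$, the learner simulates an independent copy $\epsilon'$ of $\epsilon_i$ and defines

$$\phi_t(w;x)=f(w;x,y_i)-\tfrac12f(w;x+\epsilon',y_i)-\tfrac12f(w;x-\epsilon',y_i),$$

$$\psi_t(w)=\phi_t(w;x_i^0)+2^k\big(\phi_t(w;x_i^k)-\phi_t(w;x_i^{k-1})\big).$$

It then minimizes $\tilde F=\hat F+\frac1T\sum_t\psi_t$. This is the training loss on the rounded data with $9T$ extra examples carrying signed weights. The next lemma is proved in the Appendix.

**Lemma 6** *Under Assumptions 5, $N=\nabla\tilde F-\nabla F$ is $4\Lambda a$-Lipschitz, and $E\|N(w^*)\|^2\le V^2$, where*

$$V=L\sigma\sqrt{\frac dn}+\frac{\Lambda a^2}2\Big(\sqrt{\frac mn}+\frac3{\sqrt T}\Big).$$

**Theorem 7** *Suppose that Assumptions 5 hold and $8\Lambda a<c$. Then $\tilde F$ is always strongly convex, and its minimizer $\tilde w$ satisfies*

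$$E\,\mathcal E(\tilde w)\le\frac{V^2}{2(c-8\Lambda a)}.$$

**Proof** By Lemma 6, $\tilde F$ is $(c-4\Lambda a)$-strongly convex and $\|N(\tilde w)\|\le\|N(w^*)\|+4\Lambda a\|u\|$. Eq. (3) then gives

$$\mathcal E(\tilde w)\le\|N(w^*)\|\,\|u\|-\Big(\frac c2-4\Lambda a\Big)\|u\|^2\le\frac{\|N(w^*)\|^2}{2(c-8\Lambda a)}.$$

Take expectations. ■

The condition $8\Lambda a<c$ does not involve $n$. Like the original theorem, the result holds whichever algorithm finds the minimizer.

### 4.3. Optimality among All Compression Schemes

A *$b$-bit scheme* consists of an encoder and a learner. The encoder maps the data and the seed to one of $2^{nbd}$ files, without seeing the loss. The learner returns a parameter after seeing the file, the seed, the sets $S_i$, the labels, $\mathcal W$ and the loss. Neither is limited in computation, and the seed includes all their randomness.

Let $\mathcal E^*$ be the infimum, over such schemes, of the worst expected error over data sets and losses satisfying Assumptions 5. The three results of this subsection are proved in the Appendix.

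**Theorem 8** *For all $n,d,b\ge1$, we have $\mathcal E^*\ge\Phi/(4\pi e\,n)$. For fixed $c,L,\Lambda,R,d$, as $\min(n,b)\to\infty$,*

$$\mathcal E^*=(1+o(1))\,\frac{L^2}{2cn}\cdot\frac{dR^24^{-b}}{2\pi e}.$$

The last factor is Shannon's lower bound on the squared error per vector for uniformly distributed values. Scalar dithering attains $1/12$ in place of $1/(2\pi e)$, so it is asymptotically within $0.26$ bits per value of the best scheme.

Next, let $\mathcal E^*_\delta$ be the infimum of the errors that some $b$-bit scheme guarantees with probability at least $1-\delta$, for each data set and each loss satisfying Assumptions 1.

**Theorem 9** *For all integers $n,d,b\ge1$ and all $0<\delta\le1/32$,*

$$2^{-33}\,\Phi\min\Big\{1,\frac{\ln(1/\delta)}n\Big\}\le\mathcal E^*_\delta\le72\,\Phi\min\Big\{1,\frac{\ln(1/\delta)}n\Big\}.$$

*The lower bound, multiplied by $n^{-2/d}$, holds even when all labels are equal.*

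The factor $n^{-2/d}$ is at least $1/4$ when $n\le2^d$, so in that range the rate is also optimal for a finite label set. Finally, a better rounding rule alone could not give the factor $1/n$.

**Proposition 10** *Suppose that a $b$-bit scheme decodes one vector $\hat x_i$ per example, without using the loss, and returns the minimizer of $\hat F$. Then for some data set and some loss satisfying Assumptions 1, its error is at least $\Phi/(32e^2)$ with probability at least $1/2$.*

This covers deterministic rounding, stochastic rounding and vector quantization. It also shows that Eq. (4) has the right order.

### 4.4. Comparison with Subsampling

A bound that does not decrease with $n$ eventually loses to keeping a fixed fraction of the examples. Theorem 4 removes this crossover in the worst case.

Consider compressing 32-bit values to a quarter of their size, with $n$ divisible by four. Take $p=d$ and $f=\frac c2\|w\|^2-Lw^Tx$. Let half of the vectors have all entries $R$, and let the others have all entries $R/2$. The variance formula for sampling without replacement shows that a uniform subsample of size $n/4$ has expected error

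$$\frac{3L^2R^2d}{32\,c\,(n-1)}.$$

For the same expected size, use $T=n$ records and a 6-bit base layer of cell midpoints, so that $B=R/128$. Theorem 4 bounds the expected error by $L^2R^2d/(4096\,c\,(n+1))$ on every instance. This is smaller by a factor of more than $384$, however large $n$ is.

## 5. Conclusions

The optimal compression-induced error has order $L^2R^2d/(c\,4^bn)$, and for smooth losses its asymptotic constant is $1/(4\pi e)$. Reaching it in the worst case requires changing the training step as well as the file. Our results are theoretical, and we have not measured loading times. The exact constant under Assumptions 1 alone remains open.

## References

A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan, and T. Zrnic. Prediction-powered inference. *Science*, 382, 2023.

N. S. Bakhvalov. On the approximate calculation of multiple integrals. *Vestnik MGU*, 4, 1959.

J. Chen, M. K. Ng, and D. Wang. Quantizing heavy-tailed data in statistical estimation: (near) minimax rates, covariate quantization, and uniform recovery. arXiv:2212.14562, 2022.

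M. Giles, M. Hefter, L. Mayer, and K. Ritter. Random bit quadrature and approximation of distributions on Hilbert spaces. *Foundations of Computational Mathematics*, 19, 2019.

M. Giles and L. Szpruch. Antithetic multilevel Monte Carlo estimation for multi-dimensional SDEs without Lévy area simulation. *Annals of Applied Probability*, 24, 2014.

O. Hanna, Y. Ezzeldin, C. Fragouli, and S. Diggavi. Quantization of distributed data for learning. arXiv:2012.07913, 2021.

N. Harvey, C. Liaw, and S. Randhawa. Simple and optimal high-probability bounds for strongly-convex stochastic gradient descent. arXiv:1909.00843, 2019.

D. Hill and M. Slawski. Linear regression from 1-bit quantized data. arXiv:2603.28989, 2026.

H. Imai and S. Hirakawa. A new multilevel coding method using error-correcting codes. *IEEE Transactions on Information Theory*, 23, 1977.

S. Lacoste-Julien, M. Schmidt, and F. Bach. A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

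D. McLeish. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications*, 17, 2011.

A. Rakhlin and K. Sridharan. Online learning with predictable sequences. In *COLT*, 2013.

C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63, 2015.

S. Takamatsu and C. Guestrin. Reducing data loading bottleneck with coarse feature vectors for large scale learning. *JMLR Workshop and Conference Proceedings*, 36:46–60, 2014.

B. Woodworth, K. Mishchenko, and F. Bach. Two losses are better than one: faster optimization using a cheaper proxy. In *ICML*, 2023.

R. Zamir and M. Feder. On lattice quantization noise. *IEEE Transactions on Information Theory*, 42:1152–1159, 1996.

D. Zhang, J. Su, and D. Zou. Learning under quantization for high-dimensional linear regression. arXiv:2510.18259, 2025.

H. Zhang, J. Li, K. Kara, D. Alistarh, J. Liu, and C. Zhang. The ZipML framework for training models with end-to-end low precision. arXiv:1611.05402, 2017.

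Z. Zukerman, B. Hamoud, and K. Levy. Beyond communication overhead: a multilevel Monte Carlo approach for mitigating compression bias in distributed learning. In *ICML*, 2025.

## Appendix

**Proof of Lemma 2** The norm bound follows from Eq. (1). Given $I_t=i$, the mean of $\xi_t(w)$ is

$$\sum_{k\ge1}\big(\nabla f(w;x_i^k,y_i)-\nabla f(w;x_i^{k-1},y_i)\big)=\nabla f(w;x_i,y_i)-\nabla f(w;\hat x_i,y_i),$$

since the series converges absolutely and $x_i^k\to x_i$. Now average over $i$. ■

**Proof of Lemma 3** Put $r_t=\|z_t-w^*\|^2$. The optimality condition for $w_t$ gives

$$\langle\nabla\hat F(w_t),u_t\rangle\le\frac{c(t-1)}4\langle z_t-w_t,u_t\rangle\le\frac{c(t-1)}8\big(r_t-\|u_t\|^2\big).$$

Expanding $r_{t+1}$ gives

$$\langle\xi_t(w_t),u_t\rangle=\frac{c(t+1)}8\big(\|u_t\|^2-r_{t+1}\big)+\frac{2\|\xi_t(w_t)\|^2}{c(t+1)}.$$

Hence the $t$-th summand in the lemma is at most $\frac c8\big(t(t-1)r_t-t(t+1)r_{t+1}\big)+2G^2/c$. The terms involving $r_t$ telescope to a non-positive number. ■

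**Proof of Lemma 6** Integrating $J$ along the segment from $x$ to $x'$ shows that $\nabla f(w;x',y)-\nabla f(w;x,y)$ is $\Lambda\|x'-x\|$-Lipschitz in $w$. Therefore $\nabla\hat F-\nabla F$ and $\nabla\phi_t(\cdot\,;x_i^0)$ are each $\Lambda a$-Lipschitz. The rest of $\nabla\psi_t$ consists of three such differences, with $\|x'-x\|\le a2^{-k}$ and total absolute weight $2\cdot2^k$. It is thus $2\Lambda a$-Lipschitz, which proves the first claim.

Now fix $w=w^*$ and let $J_i=J(w^*,x_i,y_i)$. Taylor's formula gives

$$\nabla f(w^*;\hat x_i,y_i)-\nabla f(w^*;x_i,y_i)=J_i\epsilon_i+q_i,\qquad\|q_i\|\le\Lambda a^2/2.$$

With $\bar q=\frac1n\sum_iEq_i$, we can write

$$N(w^*)=\frac1n\sum_iJ_i\epsilon_i+\frac1n\sum_i(q_i-Eq_i)+\frac1T\sum_t\big(\nabla\psi_t(w^*)+\bar q\big).$$

The $\epsilon_{ij}$ are centered and uncorrelated, and the columns of $J_i$ have norm at most $L$. So the first term has second moment at most $L^2\sigma^2d/n$. By independence of the blocks, the second term has second moment at most $(m/n)(\Lambda a^2/2)^2$.

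For the third term, Taylor's formula gives $\|\nabla\phi_t(w^*;x)\|\le\Lambda a^2/2$ for $x\in[0,R]^p$. The Jacobian of $\nabla\phi_t$ in $x$ is $J(x)-\frac12J(x+\epsilon')-\frac12J(x-\epsilon')$, whose norm is at most $\Lambda a$. With Eq. (1), these bounds give $\|\nabla\psi_t(w^*)\|\le\frac32\Lambda a^2$.

Condition on the base layer. Averaging $\nabla\psi_t(w^*)$ over $K_t$ telescopes to $\nabla\phi_t(w^*;x_i)$. Averaging next over the symmetric $\epsilon'$ gives $-Eq_i$, and averaging over $I_t$ gives $-\bar q$. The $T$ summands are therefore conditionally independent and centered, and the third term has second moment at most $(\frac32\Lambda a^2)^2/T$. Minkowski's inequality combines the three bounds. ■

**Proof of Theorem 8** *Lower bound.* Fix distinct labels and $S_i=\{1,\dots,d\}$. Draw the $nd$ values independently and uniformly from $[0,R]$. Take $\mathcal W=\mathbb R^p$ and

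$$f(w;x,y)=\frac c2\|w\|^2-L\,s(y)\,w^Tx,$$

where the $s(y_i)$ are independent uniform signs and $s=0$ on other labels. This loss satisfies Assumptions 5 for every $\Lambda\ge0$. Here $w^*=\frac L{cn}\sum_is(y_i)x_i$ and $\mathcal E(w)=\frac c2\|w-w^*\|^2$.

Let $\bar x_i$ be the conditional mean of $x_i$ given the file and the seed, and put $\tau^2=\frac1{nd}\sum_iE\|x_i-\bar x_i\|^2$. The signs are independent of the data, the file and the seed. The best output is therefore $\frac L{cn}\sum_is(y_i)\bar x_i$. Averaging over the signs removes the cross terms, so its expected error is $L^2d\tau^2/(2cn)$.

Given the file and the seed, the values have differential entropy at least $nd(\log_2R-b)$ bits. By the Gaussian maximum entropy bound, this entropy is at most $\frac{nd}2\log_2(2\pi e\tau^2)$. Thus $\tau^2\ge R^24^{-b}/(2\pi e)$. The worst case is at least this average case, which proves the lower bound.

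*Upper bound.* We use the following result of Zamir and Feder (1996), whose asymptotic part they credit to Poltyrev. For each $\eta>0$ there are a dimension $m$ and a lattice $\Gamma\subset\mathbb R^m$ of unit cell volume such that the uniform law on its Voronoi cell has covariance $\gamma I$, with $\gamma\le(1+\eta)/(2\pi e)$.

Fix such a lattice, and let $\kappa\ge1/2$ bound its covering radius. Put $\Delta=(1+\eta)R2^{-b}$. Use $\Delta\Gamma$ on blocks of $m$ examples, and use $\Delta\mathbb Z$ on the fewer than $m$ examples left over. We may take

$$B=\kappa\Delta,\qquad\sigma^2=\Delta^2(\gamma+m/n).$$

Given the dither, the Voronoi cells of the lattice points that can occur are disjoint and lie in a cube of side $R+4B$. Comparing volumes, the whole base layer takes at most $(R/\Delta+4\kappa)^{nd}$ values.

Take $T=\lceil n2^{-b}+\sqrt n\,\rceil$ and reserve $12Td$ bits for the records. The number of files is at most

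$$\Big[\Big(\frac{2^b}{1+\eta}+4\kappa\Big)2^{12T/n}\Big]^{nd},$$

which is at most $2^{nbd}$ once $n$ and $b$ are large. If $\sum_tK_t>12T$, an event visible from the seed, we omit the records and return $\hat w$. By Eqs. (2) and (4), this adds at most $e^{-3\sqrt n}G^2/(2c)=o(\Phi/n)$ to the expected error.

Otherwise we return $\tilde w$. Since $a=O(2^{-b})$, Theorem 7 applies for large $b$. The second term of $V$ is $O(2^{-3b/2}n^{-1/2})$, which is negligible against the first. Hence

$$\mathcal E^*\le\big((1+\eta)^3+o(1)\big)\frac{\Phi}{4\pi e\,n}.$$

Let $\eta\to0$. ■

**Proof of Theorem 9** *Upper bound.* Round each value to the midpoint of one of $2^{b-1}$ equal cells. Then $G^2/c=\Phi$, and $nd$ bits remain. Let $T=\lfloor n/12\rfloor$.

If $T\ge\ln(1/\delta)$, Eq. (2) shows that the records fit except with probability $\delta^3\le\delta/2$. Theorem 4 at level $\delta/2$ gives error at most $48\Phi\ln(2e/\delta)/n\le72\Phi\ln(1/\delta)/n$. If $T<\ln(1/\delta)$, then $n\le24\ln(1/\delta)$, and the bound $\Phi/2$ from Eq. (4) suffices.

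*Lower bound.* We build a tree of well-separated feature vectors and a random loss on it. We then show that two data sets sharing a file often have distant minimizers.

*Step 1: the feature vectors.* For $h\ge1$, put $\alpha_h=1/(16h^2)$. The Gilbert–Varshamov bound gives a code $C_h\subset\{0,1\}^d$ with pairwise Hamming distances at least $\alpha_hd$ and $|C_h|\ge2^{d(1-H(\alpha_h))}$, where $H$ is the binary entropy. We have

$$\sum_hH(\alpha_h)\le\frac1{16}\sum_h\frac{\log_2(16e)+2\log_2h}{h^2}<\frac{9+3}{16}<1.$$

So the product of the codes at any $j$ distinct levels has at least $2^{(j-1)d}$ elements.

Let $A_0=0$ and $A_h=2A_{h-1}+h^2$, so that $A_h=6\cdot2^h-h^2-4h-6$. For a depth $M$, put $s=R/(6\cdot2^M)$ and $\rho=s\sqrt d/4$. A word $\omega\in C_M\times\dots\times C_1$ defines the vector

$$x(\omega)=s\Big(\mathbf 1+\sum_{h=1}^M(A_h-A_{h-1})\,\omega_h\Big)\in(0,R]^d,$$

padded with zeros to dimension $p$. Suppose that $h$ is the highest level at which $\omega$ and $\omega'$ differ. In at least $\alpha_hd$ coordinates, their vectors differ by at least $s(A_h-2A_{h-1})=sh^2$. Hence

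$$\|x(\omega)-x(\omega')\|\ge h\rho.\tag{6}$$

Put $k=b+5$. With distinct labels, take $M=k$. With a single label, take $M=k+1+\lceil(\log_2n)/d\rceil$, and give each example its own fixed prefix on the top $M-k$ levels. In both cases the lowest $k$ levels of each example are free. This defines a family of at least $2^{(b+4)nd}$ data sets, all with the same labels and the same sets $S_i$.

*Step 2: the loss.* Draw an independent uniform sign $\zeta(i;\omega_k,\dots,\omega_h)$ for every example $i$, level $h\le k$ and partial word. For each word allowed for example $i$, set

$$g(x(\omega),y_i)=\frac\rho2\sum_{h=1}^k\zeta(i;\omega_k,\dots,\omega_h).$$

Consider two words for the same example whose highest difference is at level $h$. Their $g$-values differ by $\rho/2$ times a sum of $2h$ independent signs, and so by at most $h\rho$. Words for different examples with the same label differ above level $k$, while their $g$-values differ by at most $k\rho$.

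By Eq. (6), $g(\cdot,y)$ is therefore 1-Lipschitz, and McShane's theorem extends it to a 1-Lipschitz function on $\mathbb R^p$. Set $g=0$ for unused labels. With $w^{(1)}$ denoting the first coordinate of $w$, the loss

$$f(w;x,y)=\frac c2\|w\|^2-L\,g(x,y)\,w^{(1)},\qquad\mathcal W=\mathbb R^p,\tag{7}$$

satisfies Assumptions 1. The first coordinate of $w^*$ is $\frac L{cn}\sum_ig(x_i,y_i)$, and $\mathcal E(w)=\frac c2\|w-w^*\|^2$.

*Step 3: two data sets with the same file.* Fix the seed. The encoder partitions the family into at most $2^{nbd}$ classes. Draw $X$ uniformly from the family, and draw $X'$ uniformly from the class of $X$, both independently of the signs. Then $X'$ is also uniform on the family.

Let $h_i$ be the highest level at which their $i$-th words differ, with $h_i=0$ if the words agree. For a given $X$, at most $\binom{2n}n2^{nd}\le2^{3nd}$ data sets have $\sum_ih_i\le n$. The expected reciprocal size of the class of $X$ equals the number of classes divided by the size of the family. Therefore

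$$P\Big(\sum_ih_i\le n\Big)\le\frac{2^{3nd}\,2^{nbd}}{2^{(b+4)nd}}\le\frac12.$$

*Step 4: their minimizers.* Fix a pair with $\sum_ih_i>n$. The first coordinates of the two minimizers differ by $L\rho W/(2cn)$, where $W$ is a sum of more than $2n$ independent signs.

For an integer $1\le t\le n$, split these signs into $t$ groups, each of size at least $n/t$. A sum of $j$ signs has second moment $j$ and fourth moment at most $3j^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt j/2$ with probability at least $3/32$. Hence

$$P\big(|W|\ge\tfrac12\sqrt{nt}\big)\ge2(3/32)^t.$$

The learner gives the same output on $X$ and $X'$. On the event above, this output is at distance at least $\frac{L\rho}{8c}\sqrt{t/n}$ from one of the two minimizers. Since $(X,g)$ and $(X',g)$ have the same law, the error on $(X,g)$ satisfies

$$P\Big(\mathcal E\ge\frac{L^2\rho^2t}{128\,cn}\Big)\ge\frac12\Big(\frac3{32}\Big)^t>32^{-t}.$$

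After averaging over the seed, the same inequality holds for some fixed data set and loss.

Take $t=\min\{n,\lfloor\log_{32}(1/\delta)\rfloor\}$. Then $32^{-t}\ge\delta$ and $t\ge\frac17\min\{n,\ln(1/\delta)\}$. Also $\rho^2=R^2d/(576\cdot4^M)$, where $M=b+5$ with distinct labels and $M\le b+7+(\log_2n)/d$ with one label. Both lower bounds follow from $128\cdot576\cdot7\cdot4^7<2^{33}$. ■

**Proof of Proposition 10** Use distinct labels, $S_i=\{1,\dots,d\}$, and independent uniform values. Put $D=nd$ and $r=DR2^{-b}/(4e)$. An $\ell_1$ ball of radius $r$ in $\mathbb R^D$ has volume

$$\frac{(2r)^D}{D!}\le(R2^{-b-1})^D.$$

For each seed, the balls around the at most $2^{bD}$ decoded data sets thus cover at most half of $[0,R]^D$. Outside these balls,

$$\frac1n\sum_i\|\hat x_i-x_i\|\ge\frac r{n\sqrt d}=\frac{R\sqrt d\,2^{-b}}{4e}.$$

By averaging, some fixed data set satisfies this inequality with probability at least $1/2$ over the seed. For that data set, use the loss in Eq. (7) with $g(x,y_i)=\|x-x_i\|$. Then $w^*=0$, and on the same event

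$$\mathcal E(\hat w)=\frac{L^2}{2c}\Big(\frac1n\sum_i\|\hat x_i-x_i\|\Big)^2\ge\frac{\Phi}{32e^2}.\qquad■$$
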